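# Attenuation Spectrum of Long Multimode Fibers with Mode-Dependent Loss and White-Noise Mixing of Any Range and Strength

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a long lossy fiber each transmission eigenvalue decays exponentially at its own rate. We study these rates in the standard white-noise model of mode mixing, with arbitrary losses and any connected set of couplings. For every number of modes $N$, the sum of the $k$ smallest rates lies between the values of one explicit minimization problem, taken at half and at twice the true coupling. For a continuous loss profile and translation-invariant banded coupling of comparable size across the band, the minimum at the true coupling is correct up to $o(N)$. This holds for any strength and any bandwidth, nearest-neighbor coupling included. In the diffusive regime every individual rate, including the two extreme ones, is given asymptotically by a nonlinear form of Gloge's equation. For a family of couplings that contains uniform mixing, we find the rates exactly at every $N$.

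---

Products of random matrices describe wave transport through long disordered samples, and their Lyapunov exponents give the rates at which the transmission channels close [1]. The full set of exponents can seldom be computed. The classical solvable cases [1,2] and the recent solution of the multichannel Schrödinger equation [3] rely on disorder that treats all channels alike.

The random matrix theory of multimode fibers (MMFs) with mode-dependent loss (MDL) makes the same assumption. Ho and Kahn [4] join fiber segments by matrices from the circular unitary ensemble. Chiarawongse *et al.* [5] obtained the transmission eigenvalues of that model from free probability, with incomplete control of the modes. They showed that repeated complete mixing equalizes the losses, and they posed weak mixing as an open problem.

Weak mixing is usually described by coupled-power equations, or by Gloge's diffusion equation when only neighboring modes interact [6]. These give the decay of the ensemble-averaged power [7]. They do not describe the individual transmission channels, and the average is not typical of a long fiber, because relative fluctuations grow exponentially [8]. Bounds on a limited number of leading exponents are known for small perturbations of a diagonal matrix [9]. For finite samples with backscattering there is a replica theory that does without isotropy [10]. To our knowledge, the attenuation rates of a long fiber with general couplings have remained undetermined.

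Here we show that these rates are governed by an exclusion process whose particles hop between modes and are absorbed by the loss. The result is a variational principle that holds for every white-noise coupling up to a factor of two in its strength. We prove that it becomes exact for many modes with banded coupling, and we solve a family of fibers at finite $N$.

We take $N$ modes, counting each polarization separately, with real power loss rates $\Gamma={\rm diag}(\gamma_1,\dots,\gamma_N)$ of mean $\bar\gamma$. The transmission matrix solves the Stratonovich equation

$$dt=\big(\mathrm i\circ dH-\tfrac12\Gamma\,dz\big)\,t,\qquad t(0)=1. \tag{1}$$

The matrix $H$ is Hermitian with zero diagonal. Its entries $H_{ij}$, $i<j$, are independent circular complex Brownian motions with $\mathbb E|H_{ij}(z)|^2=\kappa_{ij}z$. We assume throughout that the pairs with $\kappa_{ij}=\kappa_{ji}>0$ form a connected graph. Equation (1) is the model derived from the wave equation in the forward-scattering limit [8, Corollary 5.1]. Propagation constants and phase noise have been removed by a diagonal unitary change of frame.

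Let $\tau_1\ge\dots\ge\tau_N$ be the eigenvalues of $t^\dagger t$ at length $L$. By the subadditive ergodic theorem, the attenuation rates

$$\lambda_k=-\lim_{L\to\infty}L^{-1}\log\tau_k$$

exist almost surely and in mean, and they are not random. Their partial sums $\Sigma_k=\lambda_1+\dots+\lambda_k$ are convex in $k$.

We compare $\Sigma_k$ with two deterministic quantities. For a set $S$ of $k$ modes, write $\gamma(S)=\sum_{i\in S}\gamma_i$, and let $S^{ij}$ be $S$ with $i$ replaced by $j$. The symmetric exclusion process has generator

$$\mathsf Gw(S)=\sum_{i\in S,\,j\notin S}\kappa_{ij}\,[w(S^{ij})-w(S)].$$

The first quantity, $E_k(\kappa)$, is the lowest eigenvalue of $\gamma(S)-\mathsf G$. For $k=1$ it is the coupled-power decay rate. The second involves only $N$ occupations $\rho_i=\sin^2\theta_i$, with $0\le\theta_i\le\pi/2$:

$$M_k(\kappa)=\min_{\sum_i\rho_i=k}\mathcal M(\rho),\qquad \mathcal M(\rho)=\sum_i\gamma_i\sin^2\theta_i+\sum_{i<j}\kappa_{ij}\sin^2(\theta_i-\theta_j). \tag{2}$$

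The first term favors filling the $k$ least lossy modes. The second penalizes unequal occupation of coupled modes.

**Theorem 1.** *For every fiber (1) and every $k$,*

$$E_k(\kappa)\le\Sigma_k\le E_k(2\kappa),\qquad M_k(\kappa/2)\le\Sigma_k\le M_k(2\kappa), \tag{3}$$

*and*

$$|\Sigma_k-M_k(\kappa)|\le2\sqrt N\,\|\kappa\|_F,\qquad \|\kappa\|_F^2=\sum_{i\ne j}\kappa_{ij}^2. \tag{4}$$

Equation (3) needs no small parameter and no large $N$. It says in particular that the best channel of a typical long fiber decays at a rate between the coupled-power predictions for $\kappa$ and for $2\kappa$. The matrix $(t^\dagger)^{-1}$ solves (1) with $-\Gamma$, so the worst channel is bracketed in the same way. Hence so is the rate $\lambda_N-\lambda_1$ at which MDL accumulates.

The proof also gives bounds at every finite length:

$$M_k(\kappa/2)-\frac{N\log2}{L}\le-\frac1L\,\mathbb E\log(\tau_1\cdots\tau_k)\le M_k(2\kappa). \tag{5}$$

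It applies to the filtered matrices of Ref. [5] as well. Let $t_{OI}$ be the block of $t$ with input modes $I$ and output modes $O$, where $|O|\ge|I|$. The polarization-maintaining block is an example. Then

$$2\log q_{\gamma/2}\le\mathbb E\log\det\big(t_{OI}^\dagger t_{OI}\big)\le\log q_\gamma,\qquad q_\gamma=\mathbb E\Big[e^{-\int_0^L\gamma(S_z)dz}\,1_{S_L\subset O}\Big], \tag{6}$$

where $S_z$ is the exclusion process started from $I$.

Equation (4) removes the factor of two when each mode is coupled weakly to many others. It gives no information in Gloge's regime, where a few large couplings drive diffusion along the mode ladder. The next theorem covers both regimes and everything between them.

We call a sequence of fibers *banded* if two conditions hold:

- $\max_i|\gamma_i-\gamma(i/N)|\to0$ for a continuous function $\gamma$ on $[0,1]$.
- $\kappa_{ij}=a_N(|i-j|)$, where $a_N(d)=0$ for $d>W$ and $a\le a_N(d)\le Aa$ for $1\le d\le W$.

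The ratio $A$ is fixed. The strength $a>0$ and the width $1\le W<N$ may depend on $N$ in any way. Put $D_N=N^{-2}\sum_{d\ge1}d^2a_N(d)$.

**Theorem 2.** *For every banded sequence, $\max_k|\Sigma_k-M_k(\kappa)|=o(N)$.*

*If also $W/N\to0$ and $D_N\to D\in(0,\infty)$, then*

$$\max_{1\le k\le N}|\lambda_k-\mu(k/N)|\to0.$$

*Here $\mu=M'$ is the derivative of the convex $C^1$ function*

$$M(m)=\min\Big\{\int_0^1\big(\gamma\sin^2\theta+D\theta'^2\big)dx:\ \int_0^1\sin^2\theta\,dx=m\Big\}. \tag{7}$$

*For $0<m<1$ there is a minimizer with values in $(0,\pi/2)$, and it solves*

$$2D\theta''=[\gamma(x)-\mu(m)]\sin2\theta,\qquad\theta'(0)=\theta'(1)=0. \tag{8}$$

*The numbers $\mu(0)$ and $-\mu(1)$ are the lowest Neumann eigenvalues of $-D\partial_x^2+\gamma$ and $-D\partial_x^2-\gamma$, respectively.*

For small $\theta$, Eq. (8) reduces to the linear steady-state power-flow equation. That equation therefore gives one edge of the spectrum, and the nonlinearity caused by exclusion gives the rest.

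The proof also identifies $D_N$ as the parameter of the crossover. If $D_N\to0$, then $\Sigma_k$ is the sum of the $k$ smallest bare losses, up to $o(N)$. If $D_N\to\infty$, then $\Sigma_k=k\bar\gamma+o(N)$, which is the counterpart of the equalization found in Ref. [5].

For some couplings the crossover can be followed exactly.

**Theorem 3.** *Suppose that there are real $b_i$ with $\kappa_{ij}(b_i-b_j)=\gamma_i-\gamma_j$ for all $i\ne j$. Then, for every $N$,*

$$\Sigma_k=-\sum_i\gamma_i\frac{\partial}{\partial b_i}\log Z_k,\qquad Z_k=\sum_{|S|=k}\frac{e^{-b(S)}}{\prod_{i\in S,\,j\notin S}(b_j-b_i)}, \tag{9}$$

*where $Z_k$ is continued analytically to coinciding $b_i$. This covers uniform coupling $\kappa_{ij}=\kappa$ with arbitrary losses. For uniform coupling and the ladder $\gamma_j=js/N$, $s>0$,*

$$\lambda_k=\bar\gamma+(\gamma_k-\bar\gamma)\Big(\coth x-\frac1x\Big),\qquad x=\frac{s}{2N\kappa}. \tag{10}$$

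Thus the linear loss profile of Ref. [5], taken for one polarization, stays exactly linear and is compressed by the Langevin function.

The case $N=2$ shows that some factor is needed in (3). To second order in $s$, the differences $\bar\gamma-E_1$, $\bar\gamma-\lambda_1$ and $\bar\gamma-M_1$ are $s^2/32\kappa$, $s^2/48\kappa$ and $s^2/64\kappa$.

Several tools in the proofs have earlier sources:

- Without loss, Eq. (1) is the one-particle dynamics of the quantum symmetric exclusion process, whose average is the classical one [11]. Recent work argues that typical lossless realizations also follow the classical process at large scales [12].
- For (4) we use the capacity of a polynomial, an idea of Gurvits [13], and a theorem on negative dependence [14].
- For Theorem 2 we use the large-deviation Hamiltonian of Ref. [15], a penalization in the spirit of Ref. [16], and the two-particle duality of Ref. [17].
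- Gibbs measures for double-bracket flows with isotropic noise are known [18]. The condition in Theorem 3 has the form of Manakov's condition for an integrable top [19], and the case $N=2$ is closely related to kinetic Brownian motion in hyperbolic space [20].

*Conclusions –* Under white-noise mixing, the minimization (2) bounds the partial sums of the attenuation rates of every fiber from both sides. It gives them to leading order for banded coupling of any width and strength, and in the diffusive regime it gives each rate. We do not claim that the constant two is optimal. At finite length we have proved the bounds (5) and (6), but have not determined the eigenvalue distribution.

---

# Supplemental Materials

## I. Derivation of the bounds (3), (5) and (6)

The cases $k=0,N$ are trivial, so let $1\le k<N$. Let $V(0)$ be an $N\times k$ matrix with orthonormal columns, let $V=tV(0)$, and let $\psi_S$ be the minor of $V$ with rows $S$. If the columns of $V_1$ are the top $k$ eigenvectors of $t^\dagger t$, then

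$$\tau_1\cdots\tau_k\,|\det V_1^\dagger V(0)|^2\le|\psi|^2=\det V^\dagger V\le\tau_1\cdots\tau_k.$$

Under the invariant measure on $k$-dimensional subspaces, $\log|\det V_1^\dagger V(0)|$ has a finite mean that does not depend on $V_1$. Hence

$$\limsup_{L\to\infty}L^{-1}\mathbb E\log|\psi(L)|^2\le-\Sigma_k, \tag{S1}$$

with equality if the initial subspace is independent of $H$ and has a bounded density.

In Itô form, Eq. (1) gives

$$d\psi_S=\mathrm i\sum_{i\in S,\,j\notin S}\pm\psi_{S^{ij}}\,dH_{ij}-\tfrac12\Big[\gamma(S)+\sum_{i\in S,\,j\notin S}\kappa_{ij}\Big]\psi_S\,dz. \tag{S2}$$

A move and its reverse carry the same sign. For real weights $w_z(S)$, the sum $\Phi=\sum_Sw(S)|\psi_S|^2$ therefore obeys

$$d\Phi=\sum_S|\psi_S|^2(\partial_zw+\mathsf Gw-\gamma w)(S)\,dz+\sum_{i<j}2\,{\rm Re}(\mathrm iJ_{ij}\,dH_{ij}), \tag{S3}$$

$$J_{ij}=\sum_{S\ni i,\,S\not\ni j}\pm[w(S)-w(S^{ij})]\,\bar\psi_S\psi_{S^{ij}}.$$

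Its quadratic variation is $2\sum_{i<j}\kappa_{ij}|J_{ij}|^2dz$.

*Bounds from the average.* By (S3), $\mathbb E|\psi_S|^2$ evolves under $\mathsf G-\gamma$. Summing over all $k\times k$ minors of $t$ gives

$$\mathbb E\,\tau_1\cdots\tau_k\le\binom Nke^{-LE_k(\kappa)}. \tag{S4}$$

Jensen's inequality yields $\Sigma_k\ge E_k(\kappa)$. By the Cauchy–Binet formula, $\mathbb E\det(t_{OI}^\dagger t_{OI})=q_\gamma$, and Jensen's inequality yields the upper bound in (6).

*The reverse inequality.* Take $w=\phi^2$ with $\phi>0$, and abbreviate $S'=S^{ij}$. Each term of $J_{ij}$ has modulus

$$|\phi_S-\phi_{S'}|\,\big(|\psi_{S'}|\cdot\phi_S|\psi_S|+|\psi_S|\cdot\phi_{S'}|\psi_{S'}|\big).$$

For fixed $i,j$ the pairs $\{S,S'\}$ are disjoint. The Cauchy–Schwarz inequality thus gives

$$|J_{ij}|^2\le\Phi\sum_{S\ni i,\,S\not\ni j}(\phi_S-\phi_{S'})^2\big(|\psi_S|^2+|\psi_{S'}|^2\big).$$

Summing with weights $\kappa_{ij}$, we get

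$$\sum_{i<j}\kappa_{ij}|J_{ij}|^2\le\Phi\sum_S|\psi_S|^2(\mathsf G\phi^2-2\phi\,\mathsf G\phi)(S).$$

This bounds the Itô correction of the logarithm, and so

$$\text{drift of }\log\Phi\ \ge\ \Phi^{-1}\sum_S|\psi_S|^2\,\phi_S\,(2\partial_z\phi+2\mathsf G\phi-\gamma\phi)(S). \tag{S5}$$

Choose for $\phi$ the ground state of $\gamma-2\mathsf G$, which is positive by connectedness. The right side of (S5) is then $-E_k(2\kappa)$. Since $\log(\Phi/|\psi|^2)$ is bounded, (S1) gives $\Sigma_k\le E_k(2\kappa)$.

For (6), start from the coordinate subspace $I$ and choose

$$\phi_z=e^{(L-z)(\mathsf G-\gamma/2)}(1_{S\subset O}+\delta),\qquad\delta>0.$$

The right side of (S5) vanishes, so $\mathbb E\log\Phi(L)\ge2\log\phi_0(I)$. Monotone convergence as $\delta\downarrow0$ gives the lower bound in (6).

*Comparison with $M_k$.* The quadratic form of $\gamma-\mathsf G$ is

$$\sum_S\gamma(S)\phi_S^2+\sum_{i<j}\kappa_{ij}\sum_{S\ni i,\,S\not\ni j}(\phi_S-\phi_{S^{ij}})^2. \tag{S6}$$

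Consider it on subsets of all sizes, and insert the unit vector $\phi_S=\prod_{i\in S}\sin\theta_i\prod_{j\notin S}\cos\theta_j$. The value is $\mathcal M(\rho)$. Take the minimizer for $M_k(2\kappa)$, and let $p_n$ be its total weight $\sum_{|S|=n}\phi_S^2$ on size $n$. Then $\sum np_n=k$, and convexity of $\Sigma_n$ gives

$$M_k(2\kappa)\ge\sum_np_nE_n(2\kappa)\ge\sum_np_n\Sigma_n\ge\Sigma_k.$$

Conversely, let $\phi$ be the normalized ground state for $E_k(\kappa)$. Under the law $\phi_S^2$, put

$$\rho_i=\Pr(i\in S),\qquad p=\Pr(i\in S,j\notin S),\qquad p'=\Pr(j\in S,i\notin S).$$

The inner sum in (S6) is at least $(\sqrt p-\sqrt{p'})^2$, and $p-p'=\rho_i-\rho_j$. Suppose $\theta_i+\theta_j\le\pi/2$. Since $p\le\rho_i$ and $p'\le\rho_j$,

$$|\sqrt p-\sqrt{p'}|\ge|\sin\theta_i-\sin\theta_j|\ge\sqrt2\,\Big|\sin\frac{\theta_i-\theta_j}2\Big|\ge\frac{|\sin(\theta_i-\theta_j)|}{\sqrt2}.$$

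If $\theta_i+\theta_j>\pi/2$, use $p\le1-\rho_j$ and $p'\le1-\rho_i$, with cosines in the second member. Hence $E_k(\kappa)\ge M_k(\kappa/2)$, which completes (3).

The left side of (5) now follows from (S4). The right side follows because $\mathbb E\log(\tau_1\cdots\tau_k)$ is subadditive in $L$, and is therefore at least $-L\Sigma_k$. ∎

## II. Derivation of the error bound (4)

For $h\in\mathbb R^N$, also viewed as a diagonal matrix, define

$$F_z(h)=\log\det V^\dagger e^hV=\log\sum_Se^{h(S)}|\psi_S|^2.$$

Let $P=P_z(h)$ be the orthogonal projection onto the columns of $e^{h/2}V$. The gradient of $F_z$ is the diagonal $\rho_z(h)$ of $P$. Its Hessian $Q$ satisfies

$$u\cdot Qu=\|Pu(1-P)\|_F^2\le|u|^2. \tag{S7}$$

The normalized weights $e^{h(S)}|\psi_S|^2$ form the determinantal law with kernel $P$. In (S3) with $w=e^{h(S)}$ we thus have

$$\Pr(i\in S,j\notin S)=\rho_i(1-\rho_j)+|P_{ij}|^2,\qquad |J_{ij}|^2/\Phi^2=[2\cosh(h_i-h_j)-2]\,|P_{ij}|^2.$$

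The off-diagonal entries of $P$ cancel in the drift of the logarithm. We obtain

$$dF_z(h)=\mathcal H(\rho_z(h),h)\,dz+\text{martingale}, \tag{S8}$$

$$\mathcal H(\rho,h)=-\gamma\cdot\rho+\sum_{i\ne j}\kappa_{ij}\,\rho_i(1-\rho_j)\,(e^{h_j-h_i}-1).$$

The martingale has quadratic variation at most $4\sum_{i<j}\kappa_{ij}[\cosh(h_i-h_j)-1]\,dz$.

*Upper bound on $\Sigma_k$.* Start with all minors nonzero. By (S2), each minor is a deterministic factor times a conformal local martingale, that is, a time-changed planar Brownian motion. Almost surely, no minor ever vanishes.

Fix $r\in(0,1)^N$ with $\sum r_i=k$, and put

$$\Psi=\min_{\sum h_i=0}\,[F_z(h)-h\cdot r].$$

The function being minimized is coercive with positive definite Hessian. Its minimizer therefore depends smoothly on $\psi$, and it satisfies $\rho_z(h)=r$. By Itô's formula, the drift of $\Psi$ is

$$\mathcal H(r,h)-\tfrac12\sum_\nu d\langle u^\nu\cdot\rho\rangle/dz.$$

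Here the $u^\nu$ form a $Q$-orthonormal basis of $\{\sum u_i=0\}$, and the quadratic variation is computed at frozen $h$.

The $N-1$ matrices $Z^\nu=Pu^\nu(1-P)$ are orthonormal, because ${\rm tr}\,Z^\nu Z^{\nu'\dagger}=u^\nu\cdot Qu^{\nu'}$. Put $\ell_{ij}=\sum_\nu|Z^\nu_{ij}|^2$, so that $\sum_{ij}\ell_{ij}\le N$. The entry $Z^\nu_{ij}$ is the inner product of $Z^\nu$ with $Pe_ie_j^\dagger(1-P)$. Bessel's inequality gives

$$\ell_{ij}\le\alpha_{ij}:=r_i(1-r_j).$$

The martingale part of $u^\nu\cdot d\rho$ is $2\,{\rm Re}\,{\rm tr}(\mathrm iZ^\nu e^{h/2}dH\,e^{-h/2})$. With $y=h_j-h_i$, the pair $i<j$ therefore contributes to the drift of $\Psi$ at least $\kappa_{ij}$ times

$$e^y(\alpha_{ij}-\ell_{ij})+e^{-y}(\alpha_{ji}-\ell_{ji})-2\sqrt{\ell_{ij}\ell_{ji}}-\alpha_{ij}-\alpha_{ji}.$$

Minimize over $y$ and use $\sqrt{\alpha-\ell}\ge\sqrt\alpha-\sqrt\ell$. This expression is then at least

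$$-(\sqrt{\alpha_{ij}}-\sqrt{\alpha_{ji}})^2-2\sqrt{\ell_{ij}}-2\sqrt{\ell_{ji}}.$$

The square equals $\sin^2(\theta_i-\theta_j)$, where $r_i=\sin^2\theta_i$. By Cauchy–Schwarz, the drift of $\Psi$ is at least $-c$, with $c=\mathcal M(r)+2\sqrt N\|\kappa\|_F$.

We have $\Psi\le\log|\psi|^2$, and the latter is bounded on bounded intervals of $z$. Localization and bounded convergence give $\mathbb E\log|\psi(L)|^2\ge\Psi(0)-cL$. Apply (S1) and minimize over $r$ to obtain $\Sigma_k\le M_k(\kappa)+2\sqrt N\|\kappa\|_F$.

*Lower bound on $\Sigma_k$.* A law on subsets is *strongly Rayleigh* if its generating polynomial has no zero with all variables in the open upper half-plane. Borcea, Brändén and Liggett [14] prove that symmetric exclusion preserves this property. They also prove that it implies nonpositive covariances between the occupations of distinct sites.

Point masses have the property. Multiplication by $e^{h(S)}$ and limits preserve it. By the Trotter formula, the ground state $\phi\propto\lim_{z\to\infty}e^{z(E_k+\mathsf G-\gamma)}\delta_S$ has it, and so does every law proportional to $\phi_Se^{h(S)}$.

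Let $\rho_i=\sin^2\theta_i\in(0,1)$ be the mean occupations under this last law, and let $1-B$ be their correlation matrix. Then $B$ has nonnegative entries and $1-B$ is positive semidefinite. By the Perron–Frobenius theorem $B$ has operator norm at most one, so $\|B\|_F\le\sqrt N$. Write $v_i=\sin\theta_i\cos\theta_i$. Pairing the eigenvalue equation for $\phi$ with $e^{h(S)}$ gives

$$-E_k=\mathcal H(\rho,h)+\sum_{i<j}\kappa_{ij}B_{ij}v_iv_j\,[2\cosh(h_i-h_j)-2]. \tag{S9}$$

By Brouwer's theorem there is an $h\in[-R,R]^N$ such that each $h_i$ is $\log\tan\theta_i$ truncated to $[-R,R]$. Truncation does not increase differences, so

$$2\cosh(h_i-h_j)-2\le e^{|h_i-h_j|}\le(v_iv_j)^{-1}.$$

The three numbers $\rho_ie^{-h_i}$, $(1-\rho_i)e^{h_i}$ and $v_i$ coincide if $h_i$ is not truncated. Otherwise they all lie in $[0,e^{-R}]$. Thus $\mathcal H(\rho,h)=-\mathcal M(\rho)+O(e^{-R})$. Letting $R\to\infty$ in (S9) gives

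$$\Sigma_k\ge E_k(\kappa)\ge M_k(\kappa)-\tfrac12\sqrt N\|\kappa\|_F.$$

This completes the proof of Theorem 1. ∎

## III. Analysis of banded coupling

We identify vectors with step functions on $[0,1]$, and write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the $L^2$ norm and inner product. Put

$$(\mathcal Lf)_i=\sum_j\kappa_{ij}(f_j-f_i),\qquad\mathcal E(f)=\sum_{i<j}\kappa_{ij}(f_i-f_j)^2.$$

Note that $D_N$ is comparable to $aW^3/N^2$. Constants $C$ do not depend on $N$.

For an interval $I$ of at least $W$ modes, let $\bar f_I$ be the mean of $f$ on $I$, and let $\mathcal E_I$ be the part of $\mathcal E$ inside $I$. Then

$$\sum_{i\in I}(f_i-\bar f_I)^2\le\frac{C|I|^2}{N^2D_N}\,\mathcal E_I(f). \tag{S10}$$

To see this, cut $I$ into blocks with sizes in $[w,2w)$, where $w=\max(1,\lfloor W/4\rfloor)$. Any two modes in the same or adjacent blocks are coupled. The squared deviations from the block means therefore sum to at most $\mathcal E_I/(aw)$. The squared differences of adjacent block means sum to at most $\mathcal E_I/(aw^2)$. The Poincaré inequality on the path of blocks gives (S10).

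*Reduction to the diffusive regime.* It suffices to consider subsequences along which $k/N\to m$ and along which $W/N$ and $D_N$ converge, the latter possibly to infinity.

For any coupling, $M_k(0)\le M_k\le k\bar\gamma$. Together with (3), this settles $m=0$ and $m=1$. Since $|\rho_i-\rho_j|\le|\sin(\theta_i-\theta_j)|$, it also shows that the minimizers for $M_k(\kappa)$ and $M_k(\kappa/2)$ have $\mathcal E(\rho)\le CN$. Now let $0<m<1$.

- If $D_N\to\infty$, then (S10) gives $\|\rho-k/N\|\to0$ for these minimizers. Both bounds $M_k(\kappa/2)$ and $M_k(2\kappa)$ equal $k\bar\gamma+o(N)$.
- If $D_N\to0$, a fixed smooth profile with values in $(0,1)$ has coupling cost $O(ND_N)$. Such profiles approximate the minimum of $\int\gamma\rho$, so both bounds equal $M_k(0)+o(N)$.
- If $D_N$ is bounded and $W/N$ has a positive limit, then $\|\kappa\|_F=O(1)$ and (4) applies.

There remains the case $W/N\to0$, $D_N\to D\in(0,\infty)$. Passing to a further subsequence, we may assume that $W$ is constant or tends to infinity.

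*The continuum Hamiltonian.* Let $\Pi_n$ project onto the span of $\cos\pi jx$, $0\le j\le n$, and put $\Pi_n^\perp=1-\Pi_n$. Apply (S10) on $p$ nearly equal intervals and let $p$ grow. For each $C_0$ this gives

$$\lim_{n\to\infty}\limsup_{N\to\infty}\ \sup\big\{\|\Pi_n^\perp f\|:\ \|f\|\le C_0,\ \mathcal E(f)\le C_0N\big\}=0. \tag{S11}$$

Let $\mathcal T$ be the set of $h\in C^2[0,1]$ with $h'(0)=h'(1)=0$, sampled as $h_i=h(i/N)$. Away from the first and last $W$ modes, Taylor expansion gives

$$(\mathcal Lh)_i=Dh''(i/N)+o(1),\qquad\tfrac12\sum_j\kappa_{ij}(h_j-h_i)^2=Dh'(i/N)^2+o(1).$$

On those $2W$ modes both quantities stay bounded, because $h'=O(W/N)$ nearby.

Now expand the exponential in $\mathcal H$. The first-order term is exactly $\rho\cdot\mathcal Lh$. In the second-order term, replace $\rho_j$ by $\rho_i$. As $\Pi_n\rho$ is Lipschitz, this costs at most $N(C_h\|\Pi_n^\perp\rho\|+o(1))$. For fixed $n$ and $h\in\mathcal T$, uniformly in $\rho\in[0,1]^N$, we get

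$$|N^{-1}\mathcal H(\rho,h)-\mathcal H_\infty(\rho,h)|\le C_h\|\Pi_n^\perp\rho\|+o(1), \tag{S12}$$

$$\mathcal H_\infty(\rho,h)=\int_0^1\big[-\gamma\rho+D\rho h''+D\sigma(\rho)h'^2\big]dx,\qquad\sigma(\rho)=\rho(1-\rho).$$

To use (S12), we need the occupations in a typical fiber to vary slowly with the mode index.

**Lemma.** *For $h\in\mathcal T$ and $z_0>0$,*

$$\lim_{n\to\infty}\limsup_{N\to\infty}\ \sup_{z\ge z_0,\ V(0)}\mathbb E\|\Pi_n^\perp\rho_z(h)\|=0.$$

*Proof.* Fix a small $\delta\le z_0$ and condition on $P_0=P_{z-\delta}(h)$. Let $T$ be the transmission matrix from $z-\delta$ to $z$. Let $U$ be the lossless one driven by the same noise, and put $\tilde T=e^{h/2}Te^{-h/2}$.

The matrix $U^\dagger T$ solves an ordinary differential equation with coefficient $-\frac12U^\dagger\Gamma U$. Hence $T-U$ has operator norm $O(\delta)$. Also $\mathbb E|U_{ij}|^2=(e^{\delta\mathcal L})_{ij}$, so

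$$\mathbb E\sum_{ij}|U_{ij}|^2(h_i-h_j)^2\le2\delta\,\mathcal E(h).$$

It follows that $\mathbb E\|\tilde T-U\|_F^2\le C_hN\delta$.

Put $P'=UP_0U^\dagger$ and $P=P_z(h)$. These projections have equal rank, and $(1-P)\tilde TP_0=0$. Thus

$$\|P-P'\|_F^2=2\|(1-P)(U-\tilde T)P_0\|_F^2\le2\|U-\tilde T\|_F^2.$$

So $\rho_z(h)$ is within $C_h\sqrt\delta$ of ${\rm diag}\,P'$ in mean. With $f={\rm diag}\,P_0$, the mean of ${\rm diag}\,P'$ is $e^{\delta\mathcal L}f$. This vector has $\mathcal E\le N/\delta$, so (S11) applies to it. It remains to prove that $\sum_i{\rm Var}\,P'_{ii}=o(N)$ for fixed $\delta$, uniformly in $P_0$.

Let $U(y)$ be the lossless matrix for length $y$, and define

$$c_{jl}(y)=\sum_i\mathbb E\,|U_{ji}(y)|^2|U_{li}(y)|^2,\qquad\chi(y)=\max_{j\ne l}c_{jl}(y)\le1.$$

The law of $U$ is invariant under taking the adjoint and under conjugation by diagonal unitaries. Averaging over the latter gives

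$$\sum_i{\rm Var}\,P'_{ii}=\sum_{j\ne l}c_{jl}(\delta)\,|(P_0)_{jl}|^2+\sum_i{\rm Var}\sum_jf_j|U_{ji}|^2.$$

For the last term use (S3) with $k=1$, $\gamma=0$ and $w_y=e^{(\delta-y)\mathcal L}f$. The total is at most

$$N\chi(\delta)+2\int_0^\delta\chi(y)\,\mathcal E(e^{(\delta-y)\mathcal L}f)\,dy.$$

By the spectral theorem, $\mathcal E(e^{y\mathcal L}f)\le N/y$ and $\int_0^\infty\mathcal E(e^{y\mathcal L}f)\,dy\le N/2$. It is therefore enough to show that $\chi(y)\to0$ uniformly for $y\ge y_0>0$.

Put $g(j,j)=c_{jj}$ and $g(j,l)=2c_{jl}$ for $j\ne l$. By Itô's formula, $g$ solves the heat equation on unordered pairs. The move $\{j,l\}\to\{j,l'\}$ has rate $\kappa_{ll'}$, doubled if $j\in\{l,l'\}$. These rates are symmetric. Initially $g(j,l)=\delta_{jl}$, and unitarity gives $\sum_lg(j,l)\le2$ for all $y$.

Suppose $W\to\infty$. For $j\ne l$ the heat equation gives $\partial_yg(j,l)\le8Aa-2Wa\,g(j,l)$. Hence $g(j,l)\le4A/W$.

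Suppose instead that $W$ is constant, so that $a\ge N^2/C$. By the spectral theorem the Dirichlet form of $g$ is at most $N/y$. In particular,

$$\sum_l[g(j,l+1)-g(j,l)]^2\le\frac C{Ny}.$$

Comparing with the average over $d$ consecutive indices gives $g(j,l)\le2/d+\sqrt{Cd/(Ny)}$. Take $d=\lfloor\sqrt N\rfloor$. ∎

*The minimizer.* Fix $0<m<1$. The minimum (7) is attained in $H^1$. Folding the values of $\theta$ into $[0,\pi/2]$ changes neither integral, so there is a minimizer with values in that interval. It solves (8) for some Lagrange multiplier $\mu$.

If this minimizer touched $0$ or $\pi/2$, its derivative would vanish there. Uniqueness for the differential equation would make it constant, contradicting $0<m<1$. Hence $h_*=\log\tan\theta$ belongs to $\mathcal T$.

With $r_*=\sin^2\theta$, Eq. (8) reads $Dh_*''+D(1-2r_*)h_*'^2=\gamma-\mu$. Integration by parts gives $\mathcal H_\infty(r_*,h_*)=-M(m)$. Since $\mathcal H_\infty$ is quadratic in $\rho$,

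$$\mathcal H_\infty(\rho,h_*)=-M(m)-\mu\Big(\int\rho-m\Big)-D\int h_*'^2(\rho-r_*)^2. \tag{S13}$$

*Lower bounds.* Equations (S12), (S13) and the Lemma give

$$\mathbb E\,\mathcal H(\rho_z(h_*),h_*)\le-NM(m)+o(N),$$

uniformly in $z\ge1$. Start from a uniformly random subspace, integrate (S8), and let $L\to\infty$. The difference $F_L(h_*)-F_L(0)$ is bounded, so the equality case of (S1) gives $\Sigma_k\ge NM(m)-o(N)$.

The arithmetic–geometric mean inequality shows that $\mathcal M(\rho)\ge-\mathcal H(\rho,h)$ for every $h$. Apply (S11)–(S13) to the minimizer of (2) to get $M_k(\kappa)\ge NM(m)-o(N)$. Sampling $r_*$, and adding an $o(1)$ constant to fix the sum, gives the opposite inequality. Thus $M_k(\kappa)/N\to M(m)$.

*Upper bound on $\Sigma_k$.* Write $f_z=F_z/N$. We will prove that, with $C$ independent of $L\ge2$,

$$\liminf_{N\to\infty}\ \inf_{V(0)}\mathbb Ef_L(0)\ge-LM(m)-C. \tag{S14}$$

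By the Markov property, this bound can be iterated over consecutive sections of length $L$. Then (S1) gives $\limsup\Sigma_k/N\le M(m)+C/L$, and we let $L\to\infty$.

We first choose a deterministic path of profiles $r_z$, each of integral $k/N$:

1. On $[0,1]$, run the Neumann heat flow with diffusivity $D$ from $r_0=\rho_0(0)$.
2. On $[1,2]$, interpolate linearly to $r_*+k/N-m$.
3. For $z\ge2$, stay there.

At $z=1$ the profile is bounded in $C^1$ and bounded away from $0$ and $1$, uniformly in $V(0)$ and large $N$. Set $u=0$ for $z<1$. For $z>1$ define $u$ by $2D\sigma(r)u=Dr'-\int_0^x\partial_zr$. Then $u$ is uniformly bounded, and

$$\langle h,\partial_zr\rangle=D\langle h'',r\rangle+2D\langle h',\sigma(r)u\rangle\qquad(h\in\mathcal T). \tag{S15}$$

The cost $c(z)=\int[\gamma r+D\sigma(r)u^2]$ is bounded, and it equals $M(m)+o(1)$ for $z>2$.

Let $C_1>0$ be a constant fixed below, and put $\epsilon_z=e^{C_1^2(z-L)/D}$ and $R=4/\epsilon_0$. Let $\mathcal V_n$ be the span of $\cos\pi jx$, $1\le j\le n$, and let $\mathcal B=\{h\in\mathcal V_n:\|h'\|\le R\}$. Define

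$$G_z(h)=f_0(h)+\int_0^z\mathcal H_\infty(\rho_y(h),h)\,dy,$$

$$\Psi(z)=\min_{h\in\mathcal B}\Big[G_z(h)-\langle h,r_z\rangle+\frac{\epsilon_z}2\|h'\|^2\Big].$$

In this step, $o(1)$ means a quantity that tends to zero in mean as $N\to\infty$, at fixed $n$ and $L$, uniformly in $V(0)$.

For fixed $h$, the martingale in (S8) has quadratic variation $O(N)$. Doob's inequality, (S12) and the Lemma give $\sup_{z\le L}|f_z(h)-G_z(h)|=o(1)$. By (S7), both functions are Lipschitz on the compact set $\mathcal B$, uniformly in $N$. The estimate therefore holds uniformly on $\mathcal B$.

Let $h$ attain $\Psi(z)$, and put $\rho=\rho_z(h)$. Consider the same bracket with $f_z$ in place of $G_z$. It is convex on $\mathcal V_n$, with Hessian bounded independently of $N$. Its global minimum lies in $\mathcal B$, because $\sup|h|\le\|h'\|$ on $\mathcal V_n$. Thus $h$ minimizes it up to $o(1)$, and its gradient at $h$ is $o(1)$. Since $\int(\rho-r)=0$, this says

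$$\epsilon_zh''=\Pi_n(\rho-r)+o(1). \tag{S16}$$

The function $\Psi$ is Lipschitz. For almost every $z$, its derivative is the partial $z$-derivative of the bracket at the minimizer. Use (S15) and $h'^2\ge2uh'-u^2$ to obtain

$$\partial_z\Psi\ge-c(z)+D\langle h'',\rho-r\rangle-C_1\|\rho-r\|(1+\|h'\|)+\tfrac12(\partial_z\epsilon_z)\|h'\|^2.$$

This fixes $C_1$, which depends only on $D$ and the bounds for $\gamma$ and $u$.

Write $\xi=\|\Pi_n(\rho-r)\|$ and $\eta=\|\Pi_n^\perp(\rho-r)\|$. By (S16), the second term is $D\xi^2/\epsilon_z+o(1)$. Moreover,

$$C_1\xi(1+\|h'\|)\le\frac{D\xi^2}{\epsilon_z}+\frac{C_1^2\epsilon_z}{2D}(1+\|h'\|^2).$$

Our choice of $\epsilon_z$ cancels the terms in $\|h'\|^2$, leaving

$$\partial_z\Psi\ge-c(z)-\tfrac12\partial_z\epsilon_z-C_1(1+R)\,\eta-o(1). \tag{S17}$$

The mean-zero functions in $\mathcal T$ with $\|h'\|\le R$ have finite nets in the supremum norm, independent of $n$. By (S7), $\|\rho_z(h)-\rho_z(\tilde h)\|\le\sup|h-\tilde h|$. The Lemma therefore applies also to the random minimizer $h$. Since $r_z$ is uniformly bounded in $C^1$ for each $z>0$, we conclude that

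$$\lim_{n\to\infty}\limsup_{N\to\infty}\ \sup_{V(0)}\int_0^L\mathbb E\,\eta\,dz=0.$$

Convexity of $f_0$, with $f_0(0)=0$ and $r_0=\rho_0(0)$, gives $\Psi(0)\ge-o(1)$. Taking $h=0$ gives $\Psi(L)\le f_L(0)+o(1)$. Integrating (S17), with $\epsilon_L=1$, proves (S14).

Hence $\Sigma_k/N\to M(m)$, and the first assertion of Theorem 2 follows.

*Individual rates.* As a limit of convex functions, $M$ is convex. Perturbing $r_*$ by a constant $\delta$ and using (8) gives $M(m+\delta)\le M(m)+\mu\delta+O(\delta^2)$. So $M$ is differentiable on $(0,1)$, and hence $C^1$ there, with $M'=\mu$. Slopes of convex functions converge where the limit is differentiable. Thus $\lambda_k\to\mu(m)$ whenever $k/N\to m\in(0,1)$.

Let $\mu_0$ be the lowest Neumann eigenvalue of $-D\partial_x^2+\gamma$, and let $\phi_0\in\mathcal T$ be its positive normalized eigenfunction. Let $\phi>0$ be the ground state for $E_1(\kappa)$, with $\|\phi\|=1$. Since $E_1\le\bar\gamma$, we have $\mathcal E(\phi)\le CN$. By (S11) these ground states are precompact in $L^2$, so $\langle\phi,\phi_0\rangle$ stays away from zero. The identity

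$$E_1\langle\phi,\phi_0\rangle=\langle\phi,(\gamma-\mathcal L)\phi_0\rangle=\mu_0\langle\phi,\phi_0\rangle+o(1)$$

then gives $E_1\to\mu_0$.

The trial function $\sin\theta=\sqrt m\,\phi_0$ gives $M(m)\le m\mu_0+O(m^2)$. In the chain $E_1\le\lambda_1\le\Sigma_k/k$, let $N\to\infty$ with $k/N\to m$, and then let $m\to0$. We find $\lambda_1\to\mu_0=M'(0+)$.

Replacing $t$ by $(t^\dagger)^{-1}$ and $\theta$ by $\pi/2-\theta$ gives the corresponding statement for $\lambda_N$. Finally, $\lambda_k$ is monotone in $k$ and $\mu$ is continuous on $[0,1]$, so the convergence is uniform. This proves Theorem 2. ∎

## IV. Derivation of the exact rates (9) and (10)

Let $P=P_z(0)$. Equation (1) gives

$$dP=\mathrm i[\circ\,dH,P]-\tfrac12[P,[P,\Gamma]]\,dz,\qquad d\log|\psi|^2=-{\rm tr}(\Gamma P)\,dz. \tag{S18}$$

For $i<j$, let $T_\nu$ run over the matrices $(e_ie_j^\dagger+e_je_i^\dagger)/\sqrt2$ and $\mathrm i(e_ie_j^\dagger-e_je_i^\dagger)/\sqrt2$, with $\kappa_\nu=\kappa_{ij}$. The vector fields $X_\nu(P)=\mathrm i[T_\nu,P]$ preserve the invariant measure $dP$ on projections of rank $k$.

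Put $\Omega(P)={\rm tr}(bP)$, with $b={\rm diag}(b_i)$. Then $X_\nu\Omega={\rm tr}(T_\nu\,\mathrm i[P,b])$. The hypothesis of Theorem 3 says that $\kappa_{ij}[P,b]_{ij}=[P,\Gamma]_{ij}$. Hence $\sum_\nu\kappa_\nu(X_\nu\Omega)T_\nu=\mathrm i[P,\Gamma]$, and

$$\sum_\nu\kappa_\nu(X_\nu\Omega)X_\nu=[P,[P,\Gamma]].$$

The generator of $P$ is therefore $\frac12\sum_\nu\kappa_\nu e^{\Omega}X_\nu e^{-\Omega}X_\nu$. It has the stationary law $e^{-\Omega}dP$, up to normalization. This law has a bounded density, so (S1) and (S18) give

$$\Sigma_k=\frac{\int{\rm tr}(\Gamma P)\,e^{-{\rm tr}(bP)}dP}{\int e^{-{\rm tr}(bP)}dP}. \tag{S19}$$

The Harish-Chandra–Itzykson–Zuber formula [21] states that, for diagonal $b$ and $p$,

$$\int e^{-{\rm tr}(bUpU^\dagger)}dU=c_N\frac{\det(e^{-b_ip_j})}{\Delta(b)\Delta(p)},$$

where $\Delta$ is the Vandermonde determinant and $c_N$ depends only on $N$. Let $p$ tend to $k$ ones and $N-k$ zeros, and expand along the first $k$ columns. The denominator of (S19) becomes a constant multiple of $Z_k$, which proves (9).

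For the ladder, take $b_j=(\gamma_j-\bar\gamma)/\kappa=x(2j-N-1)$. The numerator $\det(e^{-b_ip_j})$ is then itself of Vandermonde form, and the integral equals

$$\prod_{i<j}\frac{\sinh x(p_i-p_j)}{x(p_i-p_j)}=\Big(\frac{\sinh x}x\Big)^{k(N-k)}.$$

Differentiating in $x$ gives $\Sigma_k=k\bar\gamma-\kappa\,k(N-k)(x\coth x-1)$. Taking differences in $k$ proves (10). ∎
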